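\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}

\title{Transfer Learning with Label Noise:\\ Convergence by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer learning often requires estimating the class prior of an unlabeled
target domain. When the source labels are noisy, Yu et al.\ estimate this prior
by minimizing a denoising maximum mean discrepancy (MMD) loss. They prove
convergence by a long argument involving symmetrization, Rademacher averages,
contraction, and McDiarmid's inequality. In this paper, we prove the same
theorem in about one page, without importing any exponential concentration
inequality. The proof counts the terms in one expanded power, and then applies
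Markov's inequality and the triangle inequality. It also improves the rate from
$N^{-1/4}$ to $N^{-1/2}$, where $N$ is the smaller sample size, and to $N^{-1}$
when the two domains can be matched exactly.
\end{abstract}

\section{Introduction}

Suppose that we observe $m$ source examples $(x_i^S,\hat y_i^S)$ with randomly
corrupted labels in $\{1,\dots,c\}$, and $n$ unlabeled target examples $x_i^T$.
Both the class prior and the class-conditional distributions may differ between
the domains. Yu, Liu, Gong, Zhang, Batmanghelich, and Tao
\cite{yu2017,yu2020} correct these differences by matching a reweighted source
distribution to the target distribution in a kernel feature space.

Their analysis has two parts. The first, Theorem~1 of \cite{yu2017}, says that
an exact match identifies the target prior, and takes a few lines to prove. The
second, Theorem~2 of \cite{yu2017}, bounds the excess loss of the prior
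estimated from finite samples. It accounts for nearly all of the technical work
in that paper, and it is the theorem whose proof we simplify.

The original proof treats the error as an empirical process indexed by all
candidate priors. However, before the norm is taken, the loss is an affine
function of the prior whose coefficients are $c+1$ sample means. It is enough
to control these means. To do so, we expand an even power of the error of one
mean. Terms in which some observation occurs exactly once have expectation
zero, and a crude count of the other terms gives the required tail bound.

This proves the convergence theorem with no additional assumption and with a
smaller constant. For completeness we also prove the identifiability theorem,
for which we claim no new idea.

\section{Related Work}

\subsection{Class Prior Estimation by Mean Matching}

For clean labels, Iyer et al.\ \cite{iyer} gave convergence bounds for MMD
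estimates of class ratios. The work closest to ours is that of Dussap et al.\
\cite{dussap}, who bound the error of such estimates in terms of the errors of
the individual class embeddings. Their bounds, also for clean labels, already
have a parametric rate and a logarithmic factor in $c$. Working with one mean
per class is therefore not new. Neither is comparing unsquared distances by the
triangle inequality, a standard step in minimum distance estimation; see
\cite{cherief} for its use with MMD. We know of no shorter published proof of
the theorem of \cite{yu2017} itself.

\subsection{Concentration of Sample Means}

The proof in \cite{yu2017} bounds an expected supremum using ghost samples,
random signs, and a contraction lemma. It then verifies two bounded difference
conditions and invokes McDiarmid's inequality. Much of this could be replaced
by citing a Hoeffding inequality for Hilbert spaces, such as that of Pinelis
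\cite{pinelis} or the consequence of McDiarmid's inequality in
\cite[Proposition~12]{bach}. That would leave the probabilistic work inside the
cited result, whose proof rests on martingales and exponential moments.

We use none of these tools. Lemma~\ref{lem:count} is a tail bound of the same
known type, but it is proved from scratch in one paragraph. Its proof is the
classical moment method for scalar sums (see \cite[Section~2.1]{tao}), with
inner products in place of products. Our contribution is to show that these
elementary steps suffice for the whole theorem, including its constant.

\section{Label-Noise Robust Transfer Learning}

We recall the model of \cite{yu2017} and state the results. There are $c\ge2$
classes. The noisy label $\hat Y$ is independent of the features $X$ given the
clean label $Y$, and $Q_{yy'}=P(\hat Y=y'\mid Y=y)$. A transformation $\tau$
with parameters $W$ produces the representation $X'=\tau(X)$.

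\subsection{Denoising Conditional Invariant Components}

Let $S_y$ and $T_y$ be the laws of $X'$ given $Y=y$ in the source and target
domains. In this subsection, all classes have positive probability in both
domains, so that these laws are defined. For weights
$\beta_\rho\in\mathbb{R}^c$, put
\[
P^{\mathrm{new}}_{X'}=\sum_{y'}\beta_\rho(y')\,P^S(X'\in\cdot\,,\ \hat Y=y').
\]

\begin{theorem}[{\cite[Theorem 1]{yu2017}}]\label{thm:id}
Assume that the sum of the spaces $V_y=\operatorname{span}\{S_y,T_y\}$,
$1\le y\le c$, is direct. If $P^{\mathrm{new}}_{X'}=P^T_{X'}$, then for every
$y$,
\[
T_y=S_y\qquad\text{and}\qquad \frac{P^T(Y=y)}{P^S(Y=y)}=(Q\beta_\rho)_y .
\]
\end{theorem}

The proof is in Appendix~\ref{app:id}. The hypothesis says that nonzero
elements of different spaces $V_y$ are linearly independent, and it follows
from the independence condition in \cite{yu2017}. That condition is meant to
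concern nonzero combinations only, since $S_y-T_y=0$ whenever the conclusion
holds.

\subsection{Denoising MMD Loss}

As in the analysis of \cite{yu2017}, the learned quantities $\hat W$, $\hat Q$,
and $\hat P^S(Y)$ are held fixed, and each of the two samples is i.i.d. Let
$\psi$ be the kernel feature map, with values in a separable real Hilbert
space, and let $\phi=\psi\circ\tau$. Define
\[
\Gamma_{yj}=\frac{(\hat Q^{-1})_{yj}}{\hat P^S(Y=j)},
\]
and let $G$ be the $m\times c$ matrix whose $i$-th row is row $\hat y_i^S$ of
$\Gamma$. The data enter the loss through the $c+1$ means
\[
\hat u_j=\frac1m\sum_{i=1}^m G_{ij}\,\phi(x_i^S)\quad(1\le j\le c),
\qquad
\hat v=\frac1n\sum_{i=1}^n\phi(x_i^T).
\]
For $\alpha$ in the simplex
$\Delta=\{\alpha\in\mathbb{R}^c:\alpha\ge0,\ \sum_j\alpha_j=1\}$, write
\[
\hat r(\alpha)=\sum_{j=1}^c\alpha_j\hat u_j-\hat v,
\qquad
r(\alpha)=\sum_{j=1}^c\alpha_j\E\hat u_j-\E\hat v .
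\]
The empirical and population losses of \cite{yu2017} are exactly
\[
\hat\D(\hat W,\alpha)=\|\hat r(\alpha)\|^2,
\qquad
\D(\hat W,\alpha)=\|r(\alpha)\|^2 .
\]

\subsection{Convergence Analysis}

Let $\hat\alpha$ minimize the empirical loss over $\Delta$, and let
$\alpha^*\in\Delta$ be the optimal prior. The proof works for any point
$\alpha^*$ of $\Delta$, so it covers both the population minimizer and the true
target prior.

\begin{theorem}[{\cite[Theorem 2]{yu2017}}]\label{thm:main}
Let $\Lambda_W,\Lambda_Q>0$ be constants such that $\|\phi(x)\|\le\Lambda_W$ on
both domains and $|G_{ij}|\le\Lambda_Q$ for all $i,j$. Set
$M=(\Lambda_Q+1)\Lambda_W$. For each $\delta\in(0,1)$, the inequality
\begin{equation}\label{eq:main}
\D(\hat W,\hat\alpha)-\D(\hat W,\alpha^*)
\le 8M^2\sqrt{\frac{\sqrt c}{\sqrt m}+\frac{\sqrt c}{\sqrt n}
+\sqrt{2\Big(\frac1m+\frac1n\Big)\log\frac1\delta}}
\end{equation}
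holds with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It gives the constant $6$ in place of
$8$, and it does not need the universality of the kernel assumed in
\cite{yu2017}.

\section{Discussions}

The same argument has two further consequences, both verified in
Appendix~\ref{app:cor}. Neither is needed for Theorem~\ref{thm:main}. From now
on, $N=\min(m,n)$.

\subsection{Faster Rates}

The right side of \eqref{eq:main} has order $N^{-1/4}$. Our proof reaches it by
weakening a better bound, which we record here.

\begin{corollary}\label{cor:fast}
Under the assumptions of Theorem~\ref{thm:main}, let
$k=\lceil\log((c+1)/\delta)\rceil$. With probability at least $1-\delta$,
\[
\D(\hat W,\hat\alpha)-\D(\hat W,\alpha^*)\le 8eM^2\sqrt{k/N}.
\]
If $\D(\hat W,\alpha^*)=0$, then on the same event
$\D(\hat W,\hat\alpha)\le16e^2M^2k/N$.
\end{corollary}

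\subsection{Noise Rates Estimated from the Same Data}

In practice, $\hat Q$ and $\hat P^S(Y)$ are computed from the sample that is
also used for matching. Then $\Gamma$ is random, and we let $\D$ denote the
population loss above, evaluated at the realized $\Gamma$. The representation
$\hat W$ remains fixed.

\begin{corollary}\label{cor:data}
Theorem~\ref{thm:main} remains true when $\Gamma$ depends on the two samples,
provided that $|\Gamma_{yj}|\le\Lambda_Q$ for all $y,j$.
\end{corollary}

\section{Conclusion}

We have derived the convergence theorem for the denoising MMD estimator from
one moment count and the triangle inequality. The argument also gives faster
rates and allows the noise rates to be estimated from the same data. Like the
original theorem, it concerns a fixed representation and makes no claim about
the convergence of $\hat W$.

\appendix
\numberwithin{equation}{section}

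\section{Proof of Theorem 1}\label{app:id}

\begin{proof}
We condense the argument of \cite{yu2017}. Conditioning on the clean label
gives $P^{\mathrm{new}}_{X'}=\sum_y w_yS_y$, where
$w_y=P^S(Y=y)(Q\beta_\rho)_y$. By assumption, this equals
$\sum_yP^T(Y=y)T_y$. Since the sum of the $V_y$ is direct,
$w_yS_y=P^T(Y=y)T_y$ for every $y$. Comparing total masses gives
$w_y=P^T(Y=y)>0$, and dividing by $w_y$ gives $S_y=T_y$.
\end{proof}

\section{Proof of Theorem 2}\label{app:main}

We need one lemma, which controls a single sample mean.

\begin{lemma}\label{lem:count}
Let $\bar\xi$ be the average of independent random vectors
$\xi_1,\dots,\xi_\ell$ in a separable real Hilbert space, with
$\|\xi_i\|\le a$ for some $a>0$. For every integer $k\ge1$,
\[
P\Big(\|\bar\xi-\E\bar\xi\|>2ea\sqrt{k/\ell}\Big)\le e^{-k}.
\]
\end{lemma}

\begin{proof}
Put $Z_i=\xi_i-\E\xi_i$, so that $\|Z_i\|\le2a$, and expand
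\[
\E\Big\|\sum_{i=1}^{\ell}Z_i\Big\|^{2k}
=\sum_{i_1,\dots,i_{2k}}
\E\big[\langle Z_{i_1},Z_{i_2}\rangle\cdots
\langle Z_{i_{2k-1}},Z_{i_{2k}}\rangle\big].
\]
Each term is at most $(2a)^{2k}$. If an index $i$ occurs exactly once, the term
is zero, because the product is linear in $Z_i$, which is centered and
independent of the other vectors. A nonzero term therefore uses at most $k$
distinct indices. For $k\le\ell$, choosing a $k$-element set containing them
and then filling the $2k$ positions shows that the number of such terms is at
most
\[
\binom{\ell}{k}k^{2k}\le\frac{\ell^kk^{2k}}{k!}\le(e\ell k)^k,
\]
since $k^k/k!\le e^k$. For $k>\ell$, there are only
$\ell^{2k}\le(e\ell k)^k$ terms in all. Hence
$\E\|\bar\xi-\E\bar\xi\|^{2k}\le(4ea^2k/\ell)^k$. Markov's inequality at the
level $(4e^2a^2k/\ell)^k$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N=\min(m,n)$, $k=c+\lceil\log(1/\delta)\rceil$, and
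$\varepsilon=2eM\sqrt{k/N}$. Apply Lemma~\ref{lem:count} to each $\hat u_j$
with $a=\Lambda_Q\Lambda_W$, and to $\hat v$ with $a=\Lambda_W$. Outside an
event of probability at most $(c+1)e^{-k}\le\delta$, all $c+1$ bounds hold, and
then for every $\alpha\in\Delta$,
\begin{equation}\label{eq:uniform}
\|\hat r(\alpha)-r(\alpha)\|
\le\sum_j\alpha_j\|\hat u_j-\E\hat u_j\|+\|\hat v-\E\hat v\|
\le\varepsilon .
\end{equation}
Since $\hat\alpha$ minimizes $\|\hat r\|$, it follows that
\begin{equation}\label{eq:norm}
\|r(\hat\alpha)\|\le\|\hat r(\hat\alpha)\|+\varepsilon
\le\|\hat r(\alpha^*)\|+\varepsilon\le\|r(\alpha^*)\|+2\varepsilon .
\end{equation}
We also have $\|r(\alpha)\|\le M$ on $\Delta$. Factoring the difference of
squares and using $\min(p,q)\le\sqrt{pq}$, we get
\begin{equation}\label{eq:excess}
\|r(\hat\alpha)\|^2-\|r(\alpha^*)\|^2
\le\min\{M^2,\,4M\varepsilon\}\le M^2\sqrt{8e\sqrt{k/N}} .
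\end{equation}
Finally, let $t$ be the quantity under the outer square root in
\eqref{eq:main}. Then $Nt^2\ge c+2\log(1/\delta)\ge k/2$, so
$\sqrt{k/N}\le\sqrt2\,t$. As $8e\sqrt2<36$, the right side of
\eqref{eq:excess} is at most $6M^2\sqrt t$, which proves \eqref{eq:main}.
\end{proof}

\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:fast}]
This choice of $k$ also satisfies $(c+1)e^{-k}\le\delta$, so
\eqref{eq:uniform}--\eqref{eq:excess} hold with probability at least
$1-\delta$. The first claim is the bound $4M\varepsilon$ in \eqref{eq:excess}.
If $r(\alpha^*)=0$, then \eqref{eq:norm} gives
$\|r(\hat\alpha)\|^2\le4\varepsilon^2$, which is the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:data}]
For deterministic $b\in\mathbb{R}^c$, let
$\hat u(b)=\frac1m\sum_i b_{\hat y_i^S}\,\phi(x_i^S)$ and $u(b)=\E\hat u(b)$.
Both maps are linear, and
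\[
\hat r(\alpha)=\hat u(\Gamma\alpha)-\hat v,
\qquad r(\alpha)=u(\Gamma\alpha)-\E\hat v .
\]
Take $k$ and $\varepsilon$ as in the proof of Theorem~\ref{thm:main}. Apply
Lemma~\ref{lem:count} to $\hat v$, and to $\hat u(b)$ for each of the $2^c$
corners $b$ of the cube $[-\Lambda_Q,\Lambda_Q]^c$. Since $c\ge2$, the total
failure probability is at most $(2^c+1)e^{-k}\le e^{c-k}\le\delta$. Whatever
value $\Gamma$ takes, $\Gamma\alpha$ is a convex combination of these corners.
So outside the failure event,
$\|\hat r(\alpha)-r(\alpha)\|\le\varepsilon$ and $\|r(\alpha)\|\le M$ for all
$\alpha\in\Delta$. The proof from \eqref{eq:norm} onward is unchanged.
\end{proof}

\end{document}
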